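# Regulated State Synchronization under Input Saturation When Agents Do Not Know the Root Set – Exact Conditions for Scale-free Linear Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semi-global regulated state synchronization of identical non-introspective agents with input saturation. The agent model is stabilizable, detectable and at most weakly unstable. The scale-free linear protocols of Liu, Saberi, Stoorvogel and Nojavanzadeh contain a term that is switched on only at agents that measure the exosystem. We determine when this term can be removed, and its smallest possible rank otherwise. Here *scale-free* means that, for every value of its low-gain parameter, the protocol synchronizes locally on every weighted graph with every admissible root set.

Let $n_\mu$ be the algebraic multiplicity of an imaginary-axis eigenvalue $\mu$ of the agent, and let $n+r_\mu$ be the rank of its system matrix at $\mu$, where $n$ is the state dimension. A linear time-invariant protocol whose root-dependent term has rank at most $k$ exists if and only if $n_\mu\le r_\mu+k$ for all such $\mu$. For undirected graphs the condition is $n_\mu\le 2(r_\mu+k)$. Necessity holds for protocols of any order that exchange messages of any dimension.

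## I. Introduction

Many synchronization protocols for multi-agent systems (MAS) are tuned with information about the network. Low-gain designs, without saturation [5] and with saturation [6], are typical examples. Exchanging protocol states between neighbors, as in [4], can remove the need for such information.

Liu, Saberi, Stoorvogel and Nojavanzadeh [1] used this exchange to obtain scale-free regulated state synchronization of saturated, at most weakly unstable agents. Related designs appear in [2], [3]. In [1], each agent receives one aggregated relative measurement. For the agents in the *root set*, this measurement includes a contribution from the exosystem.

The problem statements of [1] give all agents the same protocol. The protocols constructed there, however, contain the term $\iota_i\chi_i$, where $\chi_i\in\mathbb R^n$ is a protocol state and $\iota_i$ indicates whether agent $i$ is a root. Each agent must therefore be told whether the exosystem is among the objects that it senses. We ask whether a linear protocol needs this information, and how much of the protocol has to depend on it.

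The closest known limitations concern protocols without additional exchange.

- Tegling, Bamieh and Sandberg [8] show that static relative feedback does not scale for chains of three or more integrators, nor for double integrators on directed rings. See also [9].
- Liu, Saberi and Stoorvogel [7] construct scale-free dynamic protocols for neutrally stable, minimum-phase agents of relative degree one. They show that essentially these conditions are necessary for single-input single-output agents.

Additional exchange overcomes these limitations in [1], and also in the serial consensus of Hansson and Tegling [10]. With an exosystem that sends no messages, both approaches apply the expanded Laplacian to an internal signal, which requires $\iota_i$. Without $\iota_i$, measurements and messages pass through two matrices that need not commute, and the usual modal decomposition is not available.

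We answer the question for general multivariable agents in the class of [1]. With $n_\mu$ and $r_\mu$ as in the abstract, the smallest rank of the root-dependent term is

$$
\max_\mu\,(n_\mu-r_\mu)^+\ \text{ on directed graphs},\qquad 
\max_\mu\,(\lceil n_\mu/2\rceil-r_\mu)^+\ \text{ on undirected graphs}.
$$

For example, single-input agents can do without root information on all directed graphs if and only if they are neutrally stable. No minimum-phase or relative-degree condition appears. For the triple integrator used as the example in [1], root information is indispensable even on undirected graphs. To our knowledge, neither the lower bounds for protocols with additional exchange nor the matching designs were known.

### Notations and definitions

We write $\overline{\mathbb C}_+$ for the closed right half plane, $x^+=\max(x,0)$, and $\otimes$ for the Kronecker product. A rational matrix is *stable* if it has no poles in $\overline{\mathbb C}_+$. The ring of proper stable real rational functions is $\mathcal S$. We write $f\lesssim g$ if $f\le cg$ with $c$ independent of the complex variable $s$ and the parameter $\varepsilon$, and $f\asymp g$ if also $g\lesssim f$.

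A weighted graph on $N$ nodes has weights $a_{ij}\ge0$ with $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and we say that $i$ *listens to* $j$. The graph is undirected if $a_{ij}=a_{ji}$. Its Laplacian $L$ has entries $\ell_{ii}=\sum_j a_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\ne j$.

## II. Problem formulation

The agents and the exosystem are

$$
\dot x_i=Ax_i+B\sigma(u_i),\quad y_i=Cx_i,\qquad\quad \dot x_r=Ax_r,\quad y_r=Cx_r. \tag{1}
$$

Here $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $y_i\in\mathbb R^q$, and $\sigma$ clips each component to $[-1,1]$.

**Assumption 1.** The triple $(A,B,C)$ is stabilizable and detectable, and $A$ has no eigenvalue with positive real part.

Given a root set $\mathscr C$, let $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise. Agent $i$ receives

$$
\bar\zeta_i=\sum_j a_{ij}(y_i-y_j)+\iota_i(y_i-y_r),\qquad 
\hat\zeta_i=\sum_j a_{ij}(\xi_i-\xi_j), \tag{2}
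$$

where $\xi_j$ is the message of agent $j$.

**Definition 1.** A *network* is a weighted graph, of any size, together with a root set such that every node can be reached from some root. The set of all networks is $\mathbb G$. The subset with undirected graph is $\mathbb G_u$.

Let $D=\operatorname{diag}\{\iota_i\}$. For every network, all eigenvalues of the expanded Laplacian $L+D$ have positive real part (see [1]).

We consider the linear protocols

$$
\begin{cases}
\dot x_{c,i}=A_cx_{c,i}+C_c\bar\zeta_i+D_c\hat\zeta_i+\iota_iRx_{c,i},\\
u_i=F_cx_{c,i},\qquad \xi_i=E_cx_{c,i},
\end{cases} \tag{3}
$$

where $x_{c,i}$ and $\xi_i$ have arbitrary dimensions. We call $\operatorname{rank}R$ the *root rank*, and we call the protocol *root-blind* if $R=0$. The linear protocol form stated in [1, Problem 2] is root-blind, since its term in $u_i$ can be absorbed in $A_c$. The two linear protocols constructed in [1] have root rank $n$.

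Let $\tilde x_i=x_i-x_r$, and let $w$ stack the vectors $w_i=(\tilde x_i,x_{c,i})$. While no input saturates,

$$
\dot w=(I\otimes M_0+L\otimes M_1+D\otimes M_2)\,w, \tag{4}
$$

where

$$
M_0=\begin{pmatrix}A&BF_c\\0&A_c\end{pmatrix},\quad
M_1=\begin{pmatrix}0&0\\C_cC&D_cE_c\end{pmatrix},\quad
M_2=\begin{pmatrix}0&0\\C_cC&R\end{pmatrix}.
$$

**Problem 1.** Let $\mathbb F$ be $\mathbb G$ or $\mathbb G_u$, and let $k\ge0$ be an integer. Using only $(A,B,C)$, find protocols (3) of a fixed order and root rank at most $k$, parametrized by $\varepsilon\in(0,\varepsilon_0]$, with the following properties.

(i) For every $\varepsilon$ and every network in $\mathbb F$, system (4) is asymptotically stable.

(ii) For every network in $\mathbb F$ and all compact sets of initial states of the agents, exosystem and protocols, there is $\varepsilon^*>0$ such that, for $\varepsilon\le\varepsilon^*$, all solutions of (1)–(3) starting in these sets satisfy $x_i-x_r\to0$.

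**Remark 1.** The saturated closed loop is linear near $w=0$, so (i) is equivalent to local regulated synchronization. The linear protocols of [1] satisfy (i), although [1, Problem 2] lists only (ii). We include (i) because otherwise $\varepsilon$, which is chosen after the network, could encode bounds on the Laplacian spectrum. Our lower bounds rest on (i). As in [1], $\varepsilon^*$ may depend on the network.

Let $\Sigma$ be the set of eigenvalues of $A$ on the imaginary axis. We assume $\Sigma\neq\emptyset$, since otherwise $u_i=0$ solves the problem. For $\mu\in\Sigma$, let $n_\mu$ be its algebraic multiplicity, and let

$$
r_\mu=\operatorname{rank}\begin{pmatrix}\mu I-A&-B\\C&0\end{pmatrix}-n
=\dim\{Cx:\ (\mu I-A)x\in\operatorname{im}B\}. \tag{5}
$$

The two expressions agree because the first block row has rank $n$, by stabilizability. By detectability, $C$ is injective on $\ker(\mu I-A)$. Hence

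$$
\dim\ker(\mu I-A)\le r_\mu\le\min(m,q). \tag{6}
$$

## III. Necessary conditions for scalable regulated state synchronization

We compare the degree of a polynomial with its order of vanishing at zero. For complex $a,b,c$, define

$$
p(s;a,b,c)=\det\left(sI-\begin{pmatrix}M_0+M_2+aM_1&-aM_1\\-bM_1&M_0+cM_1\end{pmatrix}\right). \tag{7}
$$

For $a>0$ and $b=c>0$, this is the characteristic polynomial of a root and a non-root that listen to each other with weights $a$ and $b$. For $b=c=0$, the matrix is block triangular and has $M_0$ as a diagonal block. Thus every $\mu\in\Sigma$ is a zero of $p(\cdot\,;a,0,0)$ of multiplicity at least $n_\mu$. Put

$$
f_\mu(b)=p(\mu;1-b,b,b).
$$

**Lemma 1.** *If $M_0+M_2$ is Hurwitz stable, then $\deg f_\mu\le r_\mu+\operatorname{rank}R$.*

*Proof.* Let $X=\mu I-M_0-M_2$. Passing to the coordinates $(w_1,w_1-w_2)$ gives

$$
f_\mu(b)=\det\begin{pmatrix}X&-(1-b)M_1\\-M_2&\mu I-M_0-M_1\end{pmatrix}
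=\det X\,\det\big(\mu I-M_0-M_1-(1-b)M_2X^{-1}M_1\big).
$$

Hence $\deg f_\mu\le\operatorname{rank}M_2X^{-1}M_1$.

If $(x,x_c)$ lies in the image of $X^{-1}M_1$, the first block row gives $(\mu I-A)x\in\operatorname{im}B$. The vector $M_2(x,x_c)$ is a linear function of $(Cx,Rx_c)$. By (5), these pairs span a space of dimension at most $r_\mu+\operatorname{rank}R$. ∎

The next lemma is a classical root-locus argument; compare [12].

**Lemma 2.** *Let $P(s,t)$ be a complex polynomial, monic in $s$. Let $\mu$ be a zero of $P(\cdot,0)$ on the imaginary axis, of multiplicity at least $m_0$. Call a unit complex number $\omega$ admissible if there is a sequence $t\to0$ with $t/|t|\to\omega$ along which $P(\cdot,t)$ has no zero with positive real part.*

*(a) If there is an admissible number, then $P(\mu,t)=O(|t|^{m_0/2})$.*

*(b) If there are two distinct admissible numbers, then $P(\mu,t)=O(|t|^{m_0})$.*

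*Proof.* The zeros that tend to $\mu$ are given by Puiseux series, and all determinations of each series are zeros [11, Ch. II]. A nonconstant series has the form $\mu+c_0t^\gamma+o(|t|^\gamma)$, with $c_0\ne0$ and $\gamma>0$ rational. If $\gamma$ has denominator $e$ in lowest terms, then $c_0t^\gamma$ takes $e$ equally spaced directions.

Let $\omega$ be admissible. If $e\ge3$, some value of $c_0\omega^\gamma$ has positive real part, which is impossible. Hence $\gamma=1/2$ or $\gamma\ge1$. If $\gamma=1/2$, both values $\pm c_0\omega^{1/2}$ must be imaginary, and this holds for only one $\omega$. Multiplying the distances from $\mu$ to all zeros gives (a) and (b). ∎

### A. Directed networks

**Theorem 1.** *Let Assumption 1 hold. Suppose that a protocol (3) makes (4) asymptotically stable for all networks with at most seven agents and weights at most one. Then*

$$
n_\mu\le r_\mu+\operatorname{rank}R\qquad\text{for all }\mu\in\Sigma.
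$$

*Proof of Theorem 1.* The network with one agent shows that $M_0+M_2$ is Hurwitz stable.

We next realize complex values of $b$ and $c$ in (7). Take a root $0$ that listens to no other agent, three roots $(1,j)$ and three non-roots $(2,j)$, where $j\in\mathbb Z/3\mathbb Z$. Use the following positive weights:

- $(1,j)$ listens to $(2,j)$ with weight $a$;
- $(2,j)$ listens to $(1,j+h)$ with weight $b_h$, for $h=0,1,2$;
- $(2,j)$ listens to $0$ with weight $c_0$, and to $(2,j+h)$ with weight $c_h$, for $h=1,2$.

Let $\varpi$ be a primitive cube root of unity. The complex subspace

$$
w_0=0,\qquad w_{(1,j)}=\varpi^jw_1,\qquad w_{(2,j)}=\varpi^jw_2
$$

is invariant under (4). The restriction of (4) to it has characteristic polynomial (7), with

$$
b=b_0+b_1\varpi+b_2\varpi^2,\qquad 
c=c_0+b_0+b_1+b_2+c_1(1-\varpi)+c_2(1-\varpi^2).
$$

This real-linear map from $\mathbb R^6$ to $\mathbb C^2$ is onto. It therefore maps the open positive orthant onto an open cone $\Gamma$.

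Fix $a\in(0,1)$ and $(b,c)\in\Gamma$. Since $\Gamma$ is open, $\omega(b,c)\in\Gamma$ for some unit complex number $\omega\neq1$. Thus $p(\cdot\,;a,tb,tc)$ is Hurwitz stable for all small $t\ne0$ on two different rays, and these values of $t$ are realized with weights at most one. Lemma 2(b) gives

$$
p(\mu;a,tb,tc)=O(|t|^{n_\mu}).
$$

Decompose $p(\mu;a,b,c)$ into parts that are homogeneous in $(b,c)$. The parts of degree less than $n_\mu$ are polynomials that vanish on $(0,1)\times\Gamma$, so they vanish identically. Consequently $b^{n_\mu}$ divides $f_\mu(b)$.

The two-agent network with both weights $1/2$ gives $f_\mu(1/2)\neq0$. Hence $n_\mu\le\deg f_\mu$, and Lemma 1 completes the proof. ∎

### B. Undirected networks

**Theorem 2.** *Let Assumption 1 hold. Suppose that a protocol (3) makes (4) asymptotically stable, for every $N\ge1$, on the undirected star with $N$ nodes, weights $1/N$, and the center as its only root. Then*

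$$
n_\mu\le 2(r_\mu+\operatorname{rank}R)\qquad\text{for all }\mu\in\Sigma.
$$

*Proof of Theorem 2.* The case $N=1$ shows that $M_0+M_2$ is Hurwitz stable. For $N\ge2$, the subspace on which all leaves have the same state is invariant. Its characteristic polynomial is $p(\cdot\,;1-b,b,b)$ with $b=1/N$.

Hence $f_\mu\not\equiv0$, and Lemma 2(a) gives $f_\mu(b)=O(|b|^{n_\mu/2})$. Therefore $n_\mu/2\le\deg f_\mu$, and Lemma 1 applies. ∎

**Remark 2.** Theorems 1 and 2 remain true, with the same proofs, if $\iota_i(y_i-y_r)$ is supplied as a separate protocol input. They also remain true if the protocol inputs feed directly through to $u_i$. These changes leave $M_0$ unchanged and add only terms in $\operatorname{im}B$ to the first block rows of $M_1$ and $M_2$. The vector $M_2(x,x_c)$ still depends only on $(Cx,Rx_c)$.

### C. Networks with unit weights

For single-input or single-output agents, the obstruction already appears with unit weights and one root. Let $\mathcal R_\ell$ consist of a directed ring of $\ell$ non-roots and one root that listens to no other agent. One ring node also listens to the root, and all weights are one.

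**Theorem 3.** *Let Assumption 1 hold, and let $r_\mu=1<n_\mu$ for some $\mu\in\Sigma$. If a root-blind protocol (3) makes (4) asymptotically stable for $N=1$, then (4) is exponentially unstable on $\mathcal R_\ell$ for all sufficiently large $\ell$.*

*Proof of Theorem 3.* Put

$$
X(\lambda,\nu)=\mu I-M_0-\lambda(M_1-M_2)-\nu M_2,\qquad \Delta(\lambda,\nu)=\det X(\lambda,\nu).
$$

Block triangularity gives $\Delta(\lambda,0)=0$, and the hypothesis gives $\Delta(0,1)\ne0$. For small $\lambda$,

$$
\Delta(\lambda,\nu)=\Delta(\lambda,1)\det\left(I-(\nu-1)\begin{pmatrix}C&0\end{pmatrix}X(\lambda,1)^{-1}\begin{pmatrix}0\\C_c\end{pmatrix}\right).
$$

As in Lemma 1, the matrix multiplying $\nu-1$ has rank at most $r_\mu=1$. So $\Delta$ is affine in $\nu$, and $\Delta(\lambda,\nu)=\nu\Delta(\lambda,1)$. In particular, $\det(\mu I-M_0-\lambda M_1)=\Delta(\lambda,\lambda)$ has a simple zero at $\lambda=0$.

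On $\mathcal R_\ell$, the spectrum of (4) contains that of $M_0+\lambda M_1$ whenever $(2-\lambda)(1-\lambda)^{\ell-1}=1$. With $\lambda=z/\ell$, the left side converges locally uniformly to $2e^{-z}$. By Hurwitz's theorem, there are solutions with $\ell\lambda\to\ln2$ and solutions with $\ell\lambda\to\ln2+2\pi\mathrm i$.

If (4) had no eigenvalue with positive real part for infinitely many $\ell$, Lemma 2(b) would give $\Delta(\lambda,\lambda)=O(|\lambda|^2)$. This contradicts the simple zero. ∎

## IV. Scalable semi-global regulated state synchronization with minimal root rank

### A. Root-blind protocols

In this subsection we assume one of the following:

- **(D)** $\mathbb F=\mathbb G$, and $n_\mu\le r_\mu$ for all $\mu\in\Sigma$;
- **(U)** $\mathbb F=\mathbb G_u$, and $n_\mu\le 2r_\mu$ for all $\mu\in\Sigma$.

The protocol has two parts. A local compensator spreads each multiple pole over several scalar loops. A filter uses the additional exchange to confine the network gain to a known disc, however large the weights are.

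**Step 1: diagonal form.** Let $G(s)=C(sI-A)^{-1}B$ have normal rank $\rho$. By the Smith–McMillan form over $\mathcal S$ [13], there are matrices $U,V$, invertible over $\mathcal S$, such that $UGV$ is $\operatorname{diag}\{p_1,\dots,p_\rho\}$ bordered by zeros. Moreover, the pole orders $o_l(\mu)$ of $p_l$ at $\mu$ are nonincreasing in $l$, where a zero counts as a negative order. Let $U_1$ be the first $\rho$ rows of $U$, and $V_1$ the first $\rho$ columns of $V$.

**Lemma 3.** *For $\mu\in\Sigma$, we have $\sum_l o_l(\mu)^+=n_\mu$, and exactly $r_\mu$ of the $o_l(\mu)$ are nonnegative. Row $l$ of $U_1C(sI-A)^{-1}$ has a pole of order at most $o_l(\mu)^+$ at $\mu$.*

*Proof.* Choose $H$ such that $A-HC$ is Hurwitz stable, and let $T=C(sI-A+HC)^{-1}$. Under Assumption 1, $G=(I-TH)^{-1}TB$ is a left coprime factorization over $\mathcal S$ [13]. Direct calculation gives

$$
\det(I-TH)=\frac{\det(sI-A)}{\det(sI-A+HC)},\qquad (I-TH)C(sI-A)^{-1}=T.
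$$

Output injection does not change the rank in (5), so $\operatorname{rank}T(\mu)B=r_\mu$.

Writing each $p_l$ as a coprime fraction gives a second left coprime factorization $G=(\mathcal DU)^{-1}(\mathcal NV^{-1})$, with $\mathcal D$ and $\mathcal N$ diagonal. Two left coprime factorizations differ by a left factor that is invertible over $\mathcal S$ [13]. Hence $\det\mathcal D$ vanishes to order $n_\mu$ at $\mu$, $\operatorname{rank}\mathcal N(\mu)=r_\mu$, and $\mathcal DUC(sI-A)^{-1}$ is stable. These are the three claims. ∎

Let $h=h(\mu)=\min(n_\mu,r_\mu)$. Choose $d_1(\mu)\ge\dots\ge d_h(\mu)$ in $\{1,2\}$ with sum $n_\mu$. In case (D) they all equal one. We omit the argument $\mu$ when it is clear.

By Lemma 3, $o_1,\dots,o_h$ are nonnegative with sum $n_\mu$, and $o_l\le0$ for $l>h$. We claim that

$$
d_1+\dots+d_l\le o_1+\dots+o_l\qquad(l\le h). \tag{8}
$$

The left side is at most $\min\{2l,\ n_\mu-(h-l)\}$. The right side is at least $2l$ if $o_l\ge2$, and at least $n_\mu-(h-l)$ if $o_l\le1$. This proves (8). Inequalities of this type are familiar from Rosenbrock's structure theorem [14].

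**Step 2: target loop gains.** Let $Z$ consist of $\Sigma$ and all zeros of the $p_l$ in $\overline{\mathbb C}_+$. Fix an integer $J\ge\rho$ that is at least the order of every zero of every $p_l$ in $\overline{\mathbb C}_+\cup\{\infty\}$. Define

$$
\varphi_\mu(s)=\text{const}\cdot\frac{\prod_{\zeta\in Z\setminus\{\mu\}}(s-\zeta)^J}{(s+1)^{J|Z|}},\quad \varphi_\mu(\mu)=1,
\qquad\quad
\kappa(z)=\frac{1+(J+2)z}{(1+z)^{J+1}}.
$$

With $z_\mu=(s-\mu)/\varepsilon$, $\varepsilon\in(0,1]$, and a constant $\eta\in(0,1]$ to be fixed below, put

$$
g_l(s)=\eta\sum_{\mu\in\Sigma:\ h(\mu)\ge l}\varphi_\mu(s)\,\frac{\kappa(z_\mu)}{z_\mu^{\,d_l(\mu)}},\qquad l=1,\dots,\rho. \tag{9}
$$

By conjugate symmetry, the $g_l$ are real rational functions.

**Step 3: the compensator.** Define

$$
\psi(s)=\frac{\varepsilon(s+1)^{|\Sigma|-1}}{\prod_{\mu}(s-\mu+\varepsilon)},\qquad
\alpha_l(s)=\prod_{\mu}\Big(\frac{s-\mu+\varepsilon}{s-\mu+1}\Big)^{o_l(\mu)^+},\qquad \pi_l=\alpha_lp_l.
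$$

Let $W=\operatorname{diag}\{\alpha_l\}U_1$ and $\Pi=\operatorname{diag}\{\pi_l\}$, so that $WGV_1=\Pi$. Let $e_l$ be the $l$-th elementary symmetric function of $g_1,\dots,g_\rho$. Define the $\rho\times\rho$ matrix $\Lambda$ by

$$
\Lambda_{l,1}=\frac{e_l}{\psi^{l-1}\pi_1\cdots\pi_l},\qquad \Lambda_{l,l+1}=-\psi,
$$

with all other entries zero. The compensator is $K_\varepsilon=V_1\Lambda W$.

**Lemma 4.** *We have $\|\Lambda\|\lesssim|\psi|$ on $\overline{\mathbb C}_+$. In particular, $K_\varepsilon$ is stable and strictly proper. For every $\nu\in\mathbb C$,*

$$
\det(I+\nu GK_\varepsilon)=\det(I+\nu\Pi\Lambda)=\prod_{l=1}^\rho(1+\nu g_l). \tag{10}
$$

*Proof.* The only principal minors of $\Pi\Lambda$ that can be nonzero are the leading ones. The leading minor of order $l$ is $\psi^{l-1}\Lambda_{l,1}\pi_1\cdots\pi_l=e_l$. This proves (10).

Since $|\psi|\lesssim1$ and $J\ge\rho$, it remains to show that

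$$
|e_l|\lesssim|\psi|^J|\pi_1\cdots\pi_l|. \tag{11}
$$

Fix small disjoint closed half discs in $\overline{\mathbb C}_+$, centered at the points of $\Sigma$, independent of $\varepsilon$, and containing no other point of $Z$.

Outside these half discs, we have $|\psi|\asymp\varepsilon/(1+|s|)$, $|\alpha_l|\asymp1$ and $|\varphi_\mu|\lesssim|p_l|$. Also $|\kappa(z)|\lesssim|1+z|^{-J}$ on $\overline{\mathbb C}_+$. Thus $|g_j|\lesssim|\psi|^J|\pi_l|$ for all $j$ and $l$, which gives (11).

In the half disc at $\mu$, let $z=z_\mu$ and $Y=|1+z|/|z|\ge1$. There $|\psi|\asymp|1+z|^{-1}$ and $\varepsilon\lesssim|\psi|$. The terms of (9) that belong to other points of $\Sigma$ are $\lesssim\varepsilon^J|s-\mu|^J$. Therefore

$$
\begin{aligned}
&|g_j|\lesssim|\psi|^JY^{d_j}, &&|\pi_j|\asymp Y^{o_j} &&(j\le h),\\
&|g_j|\lesssim|\psi|^J|s-\mu|^J, &&|s-\mu|^J\lesssim|\pi_j| &&(j>h).
\end{aligned}
$$

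For $l\le h$, we get $|e_l|\lesssim|\psi|^JY^{d_1+\dots+d_l}$, and (8) gives (11). For $l>h$, each product in $e_l$ has at least $l-h$ factors with index greater than $h$. Hence $|e_l|\lesssim|\psi|^JY^{n_\mu}|s-\mu|^{J(l-h)}$, which again gives (11). ∎

**Step 4: the protocol.** Let

$$
\beta(s)=1+\tau s\prod_{\mu\in\Sigma}\frac{s-\mu}{s-\mu+1}.
$$

The function multiplying $\tau$ is $s$ plus an element of $\mathcal S$. We can therefore fix $\tau>0$ such that $\operatorname{Re}\beta\ge1/2$ on $\overline{\mathbb C}_+$. Then $1/\beta$ is stable and strictly proper, and $\beta=1$ on $\Sigma$.

In transfer-function form, the protocol of agent $i$ is

$$
v_i=\frac1{\beta(s)}\,(\bar\zeta_i-\hat\zeta_i),\qquad \xi_i=v_i,\qquad u_i=-K_\varepsilon(s)\,v_i. \tag{12}
$$

Realize $1/\beta$ minimally in each component. Realize $K_\varepsilon$ by $(A_K,B_K,C_K)$, with $A_K$ Hurwitz stable and of an order independent of $\varepsilon$. Replacing $(B_K,C_K)$ by $(B_K/c,\,cC_K)$ with $c>0$ small, we arrange that $C_Ke^{A_Kt}$ has $\mathscr L_2$ and $\mathscr L_\infty$ norms at most $\varepsilon$. This realization has the form (3) with $R=0$.

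The first two equations of (12), taken over all agents, form an asymptotically stable system. Indeed, $\beta(s)+\lambda\ne0$ for $s\in\overline{\mathbb C}_+$ and every eigenvalue $\lambda$ of $L$. Its transfer matrix from the stacked errors $y_i-y_r$ to $v$ is $\Phi\otimes I$, where

$$
\Phi(s)=(\beta(s)I+L)^{-1}(L+D).
$$

**Lemma 5.** *For every network and every $s\in\overline{\mathbb C}_+$, each eigenvalue $\nu$ of $\Phi(s)$ satisfies*

$$
\nu\ne0,\qquad|\nu-1|\le\frac{|\beta(s)|}{\operatorname{Re}\beta(s)}. \tag{13}
$$

*If the graph is undirected, then also $|\arg\nu|\le|\arg\beta(s)|$.*

*Proof.* Since $L+D$ is invertible, $\nu\neq0$. We have $\Phi-I=(\beta I+L)^{-1}(D-\beta I)$.

The matrix $e^{-Lt}$ is row stochastic. So $(\beta I+L)^{-1}=\int_0^\infty e^{-\beta t}e^{-Lt}dt$ has row-sum norm at most $1/\operatorname{Re}\beta$. Also $|\beta-1|\le|\beta|$, because $\operatorname{Re}\beta\ge1/2$. This proves (13).

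For an undirected graph and a unit eigenvector $x$,

$$
\nu=\frac{x^*(L+D)x}{\beta+x^*Lx}.
$$

The numerator is positive and $x^*Lx\ge0$, which gives the last claim. ∎

**Theorem 4.** *Let Assumption 1 and either (D) or (U) hold. There are $\eta,\varepsilon_0>0$, depending only on $(A,B,C)$, such that the root-blind protocol (12) solves Problem 1 with $k=0$.*

*Moreover, for each network in $\mathbb F$ there is a constant $c$ such that, for all sufficiently small $\varepsilon$, the solutions of (4) satisfy*

$$
\sup_{t\ge0}\|u(t)\|\le c\sqrt\varepsilon\,\|w(0)\|. \tag{14}
$$

*Proof of Theorem 4.* Since $\kappa(z)=1+z+O(z^2)$, we can fix $z_0\in(0,1/4]$ such that

$$
|\kappa(z)-1-z|\le|z|/8\qquad\text{for }|z|\le z_0.
$$

The functions $\kappa$, $\varphi_\mu$ and $\beta\varphi_\mu$ are bounded on $\overline{\mathbb C}_+$. Fix $\eta\in(0,1/20]$ such that, on $\overline{\mathbb C}_+$,

$$
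\eta\,z_0^{-2}\,\Big(\sup_{\overline{\mathbb C}_+}|\kappa|\Big)\,(1+2|\beta|)\sum_\mu|\varphi_\mu|\le\tfrac12. \tag{15}
$$

*The scalar loops.* Take any network in $\mathbb F$, any $s\in\overline{\mathbb C}_+\setminus\Sigma$, and any eigenvalue $\nu$ of $\Phi(s)$. We show that $1+\nu g_l(s)\ne0$ for $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ independent of these choices.

By (13), $|\nu|\le1+2|\beta|$. If $|z_\mu|\ge z_0$ for all $\mu$, then (15) gives $|\nu g_l|\le1/2$.

Otherwise $s=\mu+\varepsilon z$, with $\operatorname{Re}z\ge0$ and $0<|z|\le z_0$. For small $\varepsilon_0$, this occurs for only one $\mu$. If $l>h(\mu)$, then (15) again gives $|\nu g_l|\le1/2$. If $l\le h(\mu)$, then

$$
z^{d_l}g_l=\eta\big(\kappa(z)+O(\varepsilon|z|)\big),\qquad\beta=1+O(\varepsilon|z|), \tag{16}
$$

with constants independent of the network. Suppose that $1+\nu g_l=0$.

*Case $d_l=1$.* For small $\varepsilon_0$, we have $\nu=-z/(\eta(1+\theta))$ with $|\theta|\le2|z|\le1/2$. Hence $\operatorname{Re}\nu\le4|z|^2/\eta$ and $|\nu|\ge2|z|/(3\eta)$. It follows that

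$$
|\nu-1|^2\ge1+\Big(\frac4{9\eta^2}-\frac8\eta\Big)|z|^2\ge1+|z|^2.
$$

On the other hand, (13) and (16) give

$$
|\nu-1|^2\le1+\Big(\frac{\operatorname{Im}\beta}{\operatorname{Re}\beta}\Big)^2=1+O(\varepsilon^2|z|^2).
$$

This is a contradiction for small $\varepsilon_0$.

*Case $d_l=2$.* This occurs only under (U). Lemma 5 gives $\nu=|\nu|(1+O(\varepsilon|z|))$. For small $\varepsilon_0$, we obtain

$$
z^2+\eta|\nu|(1+z+\theta)=0,\qquad|\theta|\le|z|/2.
$$

After division by $z$, the left side has real part at least $\eta|\nu|/2>0$. This is again a contradiction.

*Property (i).* By (10), the characteristic polynomial of (4) is a Hurwitz stable polynomial times

$$
\prod_{\nu}\Big(\det(sI-A)\prod_{l=1}^\rho(1+\nu g_l(s))\Big), \tag{17}
$$

where $\nu$ runs through the $N$ eigenvalues of $\Phi(s)$. We have shown that (17) is nonzero on $\overline{\mathbb C}_+\setminus\Sigma$.

Now let $s\to\mu\in\Sigma$. The eigenvalues $\nu$ tend to those of $\Phi(\mu)$, which are nonzero. For $l\le h$, the factor $(s-\mu)^{d_l}(1+\nu g_l)$ tends to $\eta\varepsilon^{d_l}$ times such an eigenvalue. The factors with $l>h$ tend to one. Since $\sum_l d_l=n_\mu$, the limit of (17) is nonzero. This proves (i).

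*Property (ii).* Fix the network. From now on, constants may depend on it. Put

$$
\Theta=\operatorname{diag}\Big\{\prod_\mu\Big(\frac{s-\mu}{s-\mu+\varepsilon}\Big)^{o_l(\mu)^+}\Big\},\qquad T_0=\Theta WC(sI-A)^{-1}.
$$

The matrix $\Theta W$ is stable, proper and independent of $\varepsilon$. By Lemma 3, $T_0$ is stable, strictly proper and independent of $\varepsilon$. Since $\|\Theta\|\le1$ and $\Theta\Pi=T_0BV_1$, the matrix

$$
\Xi=I\otimes\Theta+\Phi\otimes\Theta\Pi\Lambda
$$

satisfies $\|\Xi\|\lesssim1$ on $\overline{\mathbb C}_+$. By (10),

$$
\det\Xi=\prod_\nu\Big(\prod_\mu\Big(\frac{z_\mu}{1+z_\mu}\Big)^{n_\mu}\prod_l(1+\nu g_l)\Big).
$$

We claim that $|\det\Xi|$ is bounded below on $\overline{\mathbb C}_+$, uniformly for small $\varepsilon$. Where all $|z_\mu|\ge z_0$, this follows from $|\nu g_l|\le1/2$.

Consider the half disc $|z|\le z_0$, $\operatorname{Re}z\ge0$, where $z=z_\mu$. The factors with $l>h$ have modulus at least $1/2$. For $l\le h$, the quantity $z^{d_l}(1+\nu g_l)$ is, uniformly as $\varepsilon\to0$, within $o(1)$ of

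$$
z^{d_l}+\eta\nu_0\kappa(z)
$$

for some eigenvalue $\nu_0$ of $\Phi(\mu)$. These finitely many functions do not vanish at $z=0$, because $\nu_0\ne0$. They do not vanish elsewhere on the half disc, by the two cases above with the $O(\varepsilon|z|)$ terms removed. Compactness and $\sum_l d_l=n_\mu$ prove the claim. By Cramer's rule, $\|\Xi^{-1}\|\lesssim1$.

We now take Laplace transforms of the signals in (4). Let $v^\circ$ be the free response of the filter network, and let $u^\circ$ be the free response of the compensators. With $\chi=(I\otimes W)v$,

$$
\begin{aligned}
u&=-(I\otimes V_1\Lambda)\chi+u^\circ,\\
v&=\big(\Phi\otimes C(sI-A)^{-1}\big)\big(\tilde x(0)+(I\otimes B)u\big)+v^\circ.
\end{aligned}
$$

Substitute the first equation into the second and multiply by $I\otimes\Theta W$. This gives

$$
\Xi\chi=(\Phi\otimes T_0)\big(\tilde x(0)+(I\otimes B)u^\circ\big)+(I\otimes\Theta W)v^\circ.
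$$

The filter network is independent of $\varepsilon$, and $\|u^\circ\|_{2}\le\varepsilon\|w(0)\|$. Hence $\|\chi\|_{H_2}\lesssim\|w(0)\|$.

The estimates for $\psi$ in the proof of Lemma 4 give $\|\psi\|_{H_2}^2\lesssim\varepsilon$. Fourier inversion, Lemma 4 and the Cauchy–Schwarz inequality yield

$$
\sup_t\|u(t)-u^\circ(t)\|\lesssim\|\psi\|_{H_2}\|\chi\|_{H_2}\lesssim\sqrt\varepsilon\,\|w(0)\|.
$$

Together with $\sup_t\|u^\circ(t)\|\le\varepsilon\|w(0)\|$, this proves (14).

For initial states in given compact sets, the right side of (14) is at most one when $\varepsilon$ is small. The solution of (4) is then also the solution of the saturated system, and it converges to zero by (i). ∎

### B. Protocols of prescribed root rank

Let each agent simulate the $k$ first-order systems

$$
\dot\vartheta_i=-\vartheta_i+u_i^a,\qquad\vartheta_i\in\mathbb R^k. \tag{18}
$$

Design (12) for the augmented model

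$$
\big(\operatorname{diag}\{A,-I_k\},\ \operatorname{diag}\{B,I_k\},\ \operatorname{diag}\{C,I_k\}\big), \tag{19}
$$

with reference value zero for $\vartheta_i$. The agents exchange $\xi_i=(v_i,\vartheta_i)$. They compute the $k$ additional components of $\bar\zeta_i$ as

$$
\sum_ja_{ij}(\vartheta_i-\vartheta_j)+\iota_i\vartheta_i. \tag{20}
$$

**Theorem 5.** *Let Assumption 1 hold, and let $k\ge0$ be an integer.*

1. *Problem 1 is solvable for $\mathbb G$ if and only if $n_\mu\le r_\mu+k$ for all $\mu\in\Sigma$.*
2. *Problem 1 is solvable for $\mathbb G_u$ if and only if $n_\mu\le2(r_\mu+k)$ for all $\mu\in\Sigma$.*

*When the condition holds, the protocol given by (12) and (18)–(20) is a solution. When it fails, no protocol (3) of root rank at most $k$ achieves even local regulated synchronization on all networks of the class.*

*Proof of Theorem 5.* Necessity and the last statement follow from Theorems 1 and 2 and Remark 1.

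For sufficiency, note that the model (19) satisfies Assumption 1. It has the same $\Sigma$ and the same $n_\mu$ as $(A,B,C)$, while $r_\mu$ is replaced by $r_\mu+k$. Theorem 4 therefore gives (i) and (14) for the augmented loop, and hence (ii).

Regard $\vartheta_i$ as part of the protocol state. The protocol then has the form (3), and $\iota_i$ occurs only through the term $\iota_i\vartheta_i$ in (20). Its root rank is at most $k$. ∎

**Remark 3.** By (5) and (6), Theorem 5 has the following special cases.

- Every neutrally stable agent satisfying Assumption 1 has a root-blind protocol for $\mathbb G$. Indeed, its imaginary-axis eigenvalues are semisimple, so $n_\mu\le r_\mu$.
- For single-input or single-output agents, $r_\mu=1$. A root-blind protocol exists for $\mathbb G$ exactly when all $n_\mu=1$, and for $\mathbb G_u$ exactly when all $n_\mu\le2$.
- For full-state coupling, $r_\mu=\operatorname{rank}B$. A root-blind protocol exists for $\mathbb G$ exactly when all $n_\mu\le\operatorname{rank}B$, and for $\mathbb G_u$ exactly when all $n_\mu\le2\operatorname{rank}B$.

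## V. Example

Consider the agent of [1], a triple integrator with $G(s)=1/s^3$. Here $n_0=3$ and $r_0=1$. The linear protocol of [1] has root rank three. By Theorem 5, the minimal root rank is two for directed networks and one for undirected networks.

For this agent, a simplified form of the rank-two design can be checked by hand. The augmented model (19) has transfer matrix

$$
G_a=\operatorname{diag}\Big\{\frac1{s^3},\ \frac1{s+1},\ \frac1{s+1}\Big\}.
$$

In (12), take $\beta(s)=1+s$ and

$$
K_\varepsilon(s)=\varepsilon\begin{pmatrix}
\dfrac{3s^2}{(s+1)^3}&\dfrac{-1}{s+1}&0\\[2mm]
\dfrac{3s}{(s+1)^4}&0&\dfrac{-1}{s+1}\\[2mm]
\dfrac1{(s+1)^5}&0&0
\end{pmatrix}.
$$

Then

$$
\det(I+\nu G_aK_\varepsilon)=\Big(1+\frac{\varepsilon\nu}{s(s+1)^3}\Big)^3.
$$

As in (17), $s=0$ is not a closed-loop eigenvalue, because $\Phi(0)$ is invertible. A closed-loop eigenvalue $s\in\overline{\mathbb C}_+\setminus\{0\}$ would require $\nu=-s(s+1)^3/\varepsilon$ to be an eigenvalue of $\Phi(s)$.

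On $\overline{\mathbb C}_+$ we have $|s+1|\ge1$ and $\operatorname{Re}\big(s(s+1)^3\big)\ge-3|s|^2|s+1|^2$. For $\varepsilon\le1/7$, this gives

$$
|\nu-1|^2\ge1+\Big(\frac1{\varepsilon^2}-\frac6\varepsilon\Big)|s|^2|s+1|^6>1+|s|^2.
$$

The proof of Lemma 5 applies to $\beta=1+s$ and gives $|\nu-1|^2\le1+|s|^2$, a contradiction. Thus property (i) holds on all directed networks for every $\varepsilon\in(0,1/7]$.

Suppose now that the two first-order systems are physical parts of the agent, so that their outputs are sensed through (2). The same protocol is then root-blind. Two stable channels that are decoupled from the triple integrator can thus replace the root information. By Theorem 1, one such channel is not enough on directed networks.
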